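# Guaranteed Coverage of Beta-Gamma Credible Limits for Hybrid Censored Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koley, Kundu and Ganguly [14] proposed Beta-Gamma credible intervals for functions of the failure rates in a Type-II hybrid censored competing risks experiment, and assessed them by simulation. We prove that the non-informative credible limits become confidence limits, at every sample size and every level, once one failure of the least favourable cause is added to the data. This holds for every linear function of two or three rates, and for every non-negatively weighted sum of any number of rates. It holds under all the usual hybrid schemes, even with additional independent censoring of unknown distribution. The limits do not depend on the scheme, and they differ from the Wald limits by $O_P(1/n)$. As a consequence, every smooth function of two or three rates has a confidence interval with guaranteed coverage and, asymptotically, no more than the Wald length. A fraction of a failure is not enough, and the guarantee can fail if the stopping rule uses the causes of failure.

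## 1. Introduction

When a unit can fail in several ways, the quantity of interest often involves several cause-specific rates $\lambda_1,\dots,\lambda_k$ at once. Examples are the excess risk $\lambda_1-\lambda_2$, the repair cost per unit time $\sum c_l\lambda_l$, and the probability of failing from a given cause before a given time. Life tests are usually small and censored, and some causes may not be observed at all. Intervals which do not rest on a normal approximation are therefore needed.

Hybrid censoring is due to Epstein [5], and its Type-II version to Childs et al. [4]. Exact inference under these schemes has mostly followed Chen and Bhattacharyya [3], who inverted the distribution function of the maximum likelihood estimator; see Balakrishnan et al. [1]. Kundu and Gupta [15] and Koley et al. [14] brought this method to competing risks. There the distribution depends on the other rate, which is replaced by an estimate. Such a substitution does not in general preserve the level; see Leeb and Pötscher [16]. For a general function $g(\lambda_1,\lambda_2)$, Koley et al. turned to credible intervals under the Beta-Gamma prior of Peña and Gupta [17], and recommended its non-informative form. In their simulations the resulting 95% intervals covered between 88% and 95% of the time.

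Our purpose is to give these intervals a finite sample frequentist guarantee. The only change required is to recompute the posterior with one additional failure and to keep the less favourable limit.

The additional failure is an old idea. For a single rate it gives the chi-square limits of Garwood [13], which were brought into life testing by Epstein [6] and Fairbanks et al. [7]. Fay and Feuer [8] used it, with a gamma approximation, for weighted sums of Poisson counts, and conjectured that the coverage is conservative. Fay et al. [9] used it for two independent samples.

The closest theorem known to us is due to Vlassis and Thomas [19]. They proved the conjecture of Gaffke [11] that a Dirichlet posterior with one extreme observation added gives a valid test for a mean. A passage to the limit carries this over to Poisson counts with a fixed exposure. Their method reduces to two-point variables and inserts these one at a time into a random chain. We borrow this device in Lemma 4, where the version we need is proved in full.

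The difficulty here is that the exposure is random and depends on the counts. This matters: Result 2 gives a stopping rule for two units under which the guarantee is false. The main new tool is an identity for weighted sums of exponential variables (Lemma 2). From it we build a quantity which stays between $0$ and $\alpha$, and whose total change along the stopping boundary bounds the probability of non-coverage.

Section 2 describes the model and the prior. The main theorem and its sharpness are in Section 3, and nonlinear functions are treated in Section 4. Section 5 has a numerical illustration, and Section 6 concludes. The main theorem is proved in the Appendix.

## 2. Notations, Model and Prior

### 2.1 Notations

| Symbol | Meaning |
|---|---|
| $\boldsymbol\lambda$, $\lambda$ | the vector $(\lambda_1,\dots,\lambda_k)$ of positive rates, and their sum |
| $D_l$, $J$ | the number of observed failures from cause $l$, and $\sum_l D_l$ |
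| $W$ | the total time on test |
| $\hat\lambda_l$ | $D_l/W$ |
| $E,E_1,E_2,\dots$ | independent standard exponential variables |
| $\Gamma_m,\Gamma'_m$ | independent gamma variables with shape $m$ and rate 1, equal to 0 if $m=0$ |
| $G_m$ | the distribution function of $\Gamma_m$ |
| $z_\alpha$ | the upper $\alpha$ point of the standard normal distribution |

### 2.2 Model Description

Each of $n$ independent units has $k$ independent exponential latent failure times with rates $\lambda_1,\dots,\lambda_k$. Equivalently, the lifetimes $Z_i$ are exponential with rate $\lambda$, and the causes are drawn independently of the lifetimes with probabilities $\lambda_l/\lambda$.

All units start at time 0. Unit $i$ may be withdrawn at a time $C_i\in(0,\infty]$. The vector $(C_1,\dots,C_n)$ is independent of the latent failure times, and its distribution is arbitrary and unknown.

Let $r(t)$ be a non-increasing, right continuous function with values in $\{0,\dots,n\}$ and $r(0)\ge1$. The test ends at the first time $t$ at which at least $r(t)$ failures have been observed, or when no unit is left. We call this a *hybrid scheme*.

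The Type-II hybrid scheme, which stops at $\max\{Z_{R:n},T\}$, has $r(t)=n$ before $T$ and $r(t)=R$ from $T$ on. Type-I, Type-II and Type-I hybrid censoring are also included. In every case the likelihood is proportional to $e^{-\lambda W}\prod_l\lambda_l^{D_l}$.

### 2.3 Prior Assumption

For two causes, the Beta-Gamma prior BG$(b_0,a_0,a_1,a_2)$ gives the posterior BG$(b_0+W,a_0+J,a_1+D_1,a_2+D_2)$; see [14]. When the hyperparameters tend to zero, the rates become independent gamma variables with shapes $D_l$ and rate $W$. We denote this distribution by $\Pi_0$, for any $k$.

For $1\le l\le k$, let $\Pi_l$ be the same distribution with $D_l$ replaced by $D_l+1$. It corresponds to $a_0=a_l=1$, with the other hyperparameters tending to zero. For a function $g$ of the rates and $0<\alpha<1$, define

$$
L(g)=\inf\Big\{t:\max_{0\le l\le k}\Pi_l(g\le t)\ge\alpha\Big\},\qquad U(g)=-L(-g). \tag{1}
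$$

Thus $L(g)$ is the smallest of $k+1$ lower credible limits, and $U(g)$ is the largest of $k+1$ upper ones. Both are defined even when some $D_l$ are zero.

## 3. Coverage of the Credible Limits

### 3.1 Linear Functions

Let $\theta=c\cdot\boldsymbol\lambda=\sum_l c_l\lambda_l$, with known weights $c_l$, and write $L(c),U(c)$ for the limits (1). Put $c_-=\min\{0,c_1,\dots,c_k\}$ and $c_+=\max\{0,c_1,\dots,c_k\}$. If $X_1,\dots,X_J$ are the weights of the observed failures, then $L(c)$ and $U(c)$ are the $\alpha$ and $1-\alpha$ quantiles, given the data, of

$$
\frac{\sum_{i\le J}X_iE_i+c_-E}{W}\qquad\text{and}\qquad\frac{\sum_{i\le J}X_iE_i+c_+E}{W}, \tag{2}
$$

respectively.

**Theorem 1:** *Consider any hybrid scheme, and suppose that at least one of the following holds.*

*(a) The negative weights, if there are any, are all equal.*

*(b) The positive weights, if there are any, are all equal.*

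*(c) The scheme is Type-II censoring without withdrawals.*

*Then, for every $n$, $\boldsymbol\lambda$ and $0<\alpha<1$,*

$$
P_{\boldsymbol\lambda}\{\theta<L(c)\}\le\alpha\qquad\text{and}\qquad P_{\boldsymbol\lambda}\{\theta>U(c)\}\le\alpha. \tag{3}
$$

*In particular, (3) holds for all weights if $k\le3$, and for all non-negative weights whatever the value of $k$.*

**Proof:** The proof is given in the Appendix. ∎

The guarantee costs little in length. Write $\hat\theta=\sum_l c_l\hat\lambda_l$, $s(c)=(\sum_l c_l^2D_l)^{1/2}/W$ and $\|c\|=\max_l|c_l|$.

**Result 1:** *For every data set, $L(c)$ and $U(c)$ differ from $\hat\theta-z_\alpha s(c)$ and $\hat\theta+z_\alpha s(c)$ by at most $A_\alpha\|c\|/W$, where $A_\alpha$ depends only on $\alpha$.*

**Proof:** Each numerator in (2) has mean within $\|c\|$ of $W\hat\theta$, and standard deviation $v$ within $\|c\|$ of $Ws(c)$. By the Berry–Esseen theorem [10], its distribution function is within a constant times $\|c\|/v$ of the normal one. If $v/\|c\|$ exceeds a constant depending on $\alpha$, the quantile is therefore within $O(\|c\|)$ of the normal quantile. Otherwise Chebyshev's inequality gives the same conclusion. ∎

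### 3.2 Sharpness

**Result 2:**

*(i) The bound $\alpha$ in (3) is attained.*

*(ii) Theorem 1 is false if the added failure is replaced by a fraction $\epsilon<1$ of a failure.*

*(iii) Theorem 1 is false for stopping rules which may use the causes, even with positive weights.*

**Proof:** (i) Under Type-II censoring with all weights equal to 1, we have $L(c)=G_R^{-1}(\alpha)/W$, and $\lambda W$ has distribution $G_R$.

(ii) Take $k=2$ and $\theta=\lambda_1$. When $D_1=0$, the modified upper limit is $q/W$ with $q<\log(1/\alpha)$. Choose $q<m<\log(1/\alpha)$, and take a complete sample with $\lambda_1=m/n$ and $\lambda_2=1$. As $n\to\infty$, $\lambda_1W\to m$ in probability, while $P(D_1=0)\to e^{-m}>\alpha$.

(iii) Test two units until a failure from cause 1 occurs or both units have failed. Let $\boldsymbol\lambda=(1/3,2/3)$ and $c=(2,1)$, so that $\theta=4/3$. Let $q_1,q_2,q_3$ be the $\alpha$ quantiles of $2E_1$, $2E_1+E_2$ and $E_1+E_2$. Then

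$$
P\{\theta<L(c)\}=\tfrac13G_1(3q_1/4)+\tfrac29G_2(3q_2/4)+\tfrac49G_2(3q_3/4).
$$

For $a,b>0$ and $q\to0$,

$$
P(aE_1+bE_2\le q)=\frac{q^2}{2ab}\Big\{1-\frac q3\Big(\frac1a+\frac1b\Big)+O(q^2)\Big\}.
$$

Up to $O(\alpha^2)$, the three terms are therefore $\alpha/2$, $\alpha/4$ and $(\alpha/4)(1+\sqrt{2\alpha}/6)$. Their sum exceeds $\alpha$ for all small $\alpha$. ∎

## 4. Confidence Intervals for Nonlinear Functions

In this section $k\le3$. Causes which enter $g$ only through the sum of their rates may first be pooled.

### 4.1 Limits Based Directly on the Posterior

**Theorem 2:** *Let $g$ be lower semicontinuous and quasi-concave on $[0,\infty)^k$. Under any hybrid scheme, $P_{\boldsymbol\lambda}\{g(\boldsymbol\lambda)<L(g)\}\le\alpha$.*

**Proof:** The set $O=\{\ell:g(\ell)>g(\boldsymbol\lambda)\}$ is convex, is open in the orthant, and does not contain $\boldsymbol\lambda$. If it is empty there is nothing to prove. Otherwise there is a $c\ne0$ with $c\cdot\ell\ge c\cdot\boldsymbol\lambda$ on $O$.

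This inequality is strict. Indeed, since $\boldsymbol\lambda$ is an interior point, the orthant contains an $\ell'$ with $c\cdot\ell'<c\cdot\boldsymbol\lambda$, and a small step towards $\ell'$ from a point of equality would remain in $O$.

Hence $\{\ell:c\cdot\ell\le c\cdot\boldsymbol\lambda\}\subseteq\{\ell:g(\ell)\le g(\boldsymbol\lambda)\}$. So $g(\boldsymbol\lambda)<L(g)$ implies $c\cdot\boldsymbol\lambda<L(c)$, and Theorem 1 applies. ∎

Applying the theorem to $g$ and $-g$ shows that both limits are valid for any ratio of affine functions with positive denominator.

The cumulative incidence $\lambda_1(1-e^{-\lambda t})/\lambda$ is $\lambda_1$ divided by a positive convex function of $\lambda$. It is therefore quasi-concave, and its lower credible limit is valid. An upper limit is supplied by the next result.

### 4.2 General Smooth Functions

Let $\mathcal B$ be the box formed by the limits (1) for the individual rates, computed with $\gamma$ in place of $\alpha$. Restricting attention to such a preliminary set is the device of Berger and Boos [2]. For $g$ twice continuously differentiable on $(0,\infty)^k$, put

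$$
\mathcal S=\big\{\ell\in\mathcal B\cap(0,\infty)^k:\ L(c)\le c\cdot\ell\le U(c)\ \text{ for } c=\nabla g(\ell)\big\}.
$$

**Theorem 3:** *Let $\alpha<1/2$. Under any hybrid scheme, the interval $[\inf_{\mathcal S}g,\ \sup_{\mathcal S}g]$ covers $g(\boldsymbol\lambda)$ with probability at least $1-2\alpha-2k\gamma$.*

*Under Type-II hybrid censoring without withdrawals, with $T>0$ and $\boldsymbol\lambda$ fixed, $\gamma=1/n$ and $n\to\infty$, this interval is contained in*

$$
g(\hat{\boldsymbol\lambda})\pm\big\{z_\alpha\, s(\nabla g(\hat{\boldsymbol\lambda}))+O_P(n^{-1}\log n)\big\}.
$$

**Proof:** The vector $\nabla g(\boldsymbol\lambda)$ is not random. Hence Theorem 1 gives $P(\boldsymbol\lambda\notin\mathcal S)\le2\alpha+2k\gamma$.

For the second part, $W$ lies between $\sum_i\min\{Z_i,T\}$ and $\sum_iZ_i$, so it is of exact order $n$ in probability. The stopped martingale $D_l-\lambda_lW$ has variance $E(D_l)\le n$, so $\hat{\boldsymbol\lambda}$ is consistent. By the Chernoff bound for gamma tails, every $\ell\in\mathcal B$ is within $O_P(\sqrt{n^{-1}\log n})$ of $\hat{\boldsymbol\lambda}$. Uniformly on $\mathcal B$, it follows that

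$$
g(\ell)-g(\hat{\boldsymbol\lambda})=\nabla g(\ell)\cdot(\ell-\hat{\boldsymbol\lambda})+O_P(n^{-1}\log n),
$$

$$
s(\nabla g(\ell))=s(\nabla g(\hat{\boldsymbol\lambda}))+O_P(n^{-1}\log n).
$$

On $\mathcal S$, Result 1 bounds $|\nabla g(\ell)\cdot(\ell-\hat{\boldsymbol\lambda})|$ by $z_\alpha s(\nabla g(\ell))+O_P(1/n)$. ∎

## 5. Data Analysis

The transformed mouse data analysed in [14] have $D_1=7$, $D_2=9$ and $W=96.94$. Take $\alpha=0.025$.

For $\lambda_1-\lambda_2$, the limits are the 2.5% point of $(\Gamma_7-\Gamma'_{10})/W$ and the 97.5% point of $(\Gamma_8-\Gamma'_9)/W$. A Cornish–Fisher evaluation of these quantiles gives about $(-0.12,\ 0.07)$. The Wald interval is $(-0.10,\ 0.06)$.

For $\lambda_1$ alone, chi-square tables give $(0.029,\ 0.149)$. The interval of [14] with $\lambda_2$ estimated is $(0.030,\ 0.140)$.

## 6. Conclusion

With one added failure, the non-informative Beta-Gamma posterior gives valid confidence limits under hybrid censoring. In the two-cause model of [14], this covers all linear functions directly and all smooth functions through Theorem 3. The user needs only $D_1,\dots,D_k$ and $W$.

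Two questions are not settled here. First, if the weights take several distinct values of each sign, which requires $k\ge4$, we have proved (3) only under Type-II censoring. Second, we have not shown that the upper limit (1) for the cumulative incidence is valid without the construction of Section 4.2.

## Appendix

Lemma 1 reduces a hybrid scheme to a Poisson process stopped at a monotone boundary. Lemma 2 gives the basic identity. Lemma 3 deals with one positive and one negative weight. Lemmas 4 and 5 then allow the positive weight to vary from failure to failure.

We use two standard facts. First, if $X$ is independent of $E$ and has no atom at $w$, and $\xi\neq0$, then direct differentiation gives

$$
P(X\le w)=P(X+\xi E\le w)+\xi\,\frac{d}{dw}P(X+\xi E\le w). \tag{4}
$$

By linearity, the distribution of $X$ may be replaced by a finite signed measure.

Second, the likelihood ratio order $\le_{lr}$ implies the stochastic order. It is preserved when both distributions are *tilted* by the same non-negative function, that is, multiplied by it and renormalized. It is also preserved when an independent variable with log-concave density is added to both sides. See [18, Section 1.C].

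### A.1 The Stopping Boundary

Let $\infty\ge t_0\ge t_1\ge\dots\ge t_n=0$, with $t_0>0$. The corresponding *staircase distribution* has density $G_m'(w)$ on $\{m\}\times(t_m,t_{m-1})$ for $m\geq1$. It also has an atom of size $G_m(t_m)-G_{m+1}(t_m)$ at $(m,t_m)$ whenever $0<t_m<\infty$. We traverse the staircase with $w$ increasing, so that the level drops from $m+1$ to $m$ at $w=t_m$.

**Lemma 1:** *If $\lambda=1$, the distribution of $(J,W)$ under a hybrid scheme is a mixture of staircase distributions.*

**Proof:** Condition on the withdrawal times. By lack of memory, the test can be generated from a unit Poisson process $N$ running on the scale of total time on test. The state is a pair $(t,A)$, where $t$ is calendar time and $A$ is the set of units at risk. All states with $A$ empty are identified with $(\infty,\emptyset)$. The state changes by two operations.

- Spending an amount $u$ of total time moves $t$ to the solution $t'$ of $\sum_{i\in A}(\min\{C_i,t'\}-t)=u$, and deletes the units with $C_i\le t'$. If there is no solution, $A$ becomes empty.
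- At a point of $N$, a uniformly chosen member of $A$, if there is one, is deleted.

Call $(t',A')$ later than $(t,A)$ if $t'\ge t$ and $A'\subseteq A$. Both operations lead to later states, and the first preserves this order. So does the second, if we delete the same unit from $A'$ when possible and an independent uniform one otherwise.

The event $W>w$ says that $A\ne\emptyset$ and $N(w)<r(t)$ at total time $w$. Put $h(m,w)=P\{W>w\mid N(w)=m\}$. Given $N(w)=m$, the points are uniform on $(0,w)$. Raising $m$ inserts a deletion, and raising $w$ stretches every spacing. Hence $h$ is non-increasing in both arguments. Also $h(n,\cdot)=0$, and $h(0,w)=1$ for small $w$.

For bounded $\phi$ with bounded continuous derivative in $w$, Dynkin's formula gives

$$
E\phi(J,W)=\phi(0,0)+\sum_{m<n}\int_0^\infty h(m,w)P\{N(w)=m\}\big\{\partial_w\phi(m,w)+\phi(m+1,w)-\phi(m,w)\big\}dw .
$$

So the distribution of $(J,W)$ is determined by $h$, and is affine in $h$.

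For $0<v<1$, consider the rule which stops as soon as $h(N(w),w)\le v$. By monotonicity, its own function $h$ is $1\{h>v\}$ for almost all $w$. It yields the staircase distribution with $t_m=\sup\{w:h(m,w)>v\}$, where $\sup\emptyset=0$. Since $h=\int_0^11\{h>v\}\,dv$, the lemma follows. ∎

### A.2 An Identity for Exponential Sums

A *list* $x$ is a finite multiset of real numbers other than 0 and 1. Its size is $|x|$, and $x+c$ is the list with the entry $c$ adjoined. Put

$$
S_x=\sum_i x_iE_i,\qquad Y_x=\sum_i(x_i-1)E_i,
$$

$$
F_x(w)=P(S_x\le w),\qquad K_x=P(Y_x<0),\qquad \Psi_x(w)=P(S_x\le w,\ Y_x<0).
$$

For non-empty $x$ and $w>0$, let

$$
\sigma_x(w)=\Psi_x'(w)/F_x'(w)=P(Y_x<0\mid S_x=w),
$$

with $\sigma_x=1$ if $x$ has no positive entry. When $\lambda=\theta=1$, this is the posterior probability that the total rate exceeds its true value, given that the linear function equals its true value.

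The weighted mean $M_x=S_x/\sum_iE_i$ is independent of $\sum_iE_i$. Hence, for $w>0$,

$$
F_x'(w)=E[\kappa_w(M_x)],\qquad \Psi_x'(w)=E[\kappa_w(M_x);\,M_x<1], \tag{5}
$$

where $\kappa_w(m)=m^{-1}G_{|x|}'(w/m)1\{m>0\}$. These functions are smooth in $w>0$.

**Lemma 2:** *The following hold for $w>0$.*

*(i) For every list $x$ and every $c\neq0,1$,*

$$
\Psi_{x+c}-\Psi_x=(K_{x+c}-K_x)\,G_{|x|}+\sigma_{x+c}\,(F_{x+c}-F_x). \tag{6}
$$

*If $x$ is non-empty, then also*

$$
(\sigma_{x+c}-\sigma_x)F_x'=(K_{x+c}-K_x)\,G'_{|x|}+\sigma'_{x+c}\,(F_{x+c}-F_x). \tag{7}
$$

*(ii) $\sigma_x$ is non-increasing in $w$.*

*(iii) If $a<1<b$, then $\sigma_{x+b}\le\sigma_{x+a}$.*

**Proof:** (i) If $x$ is empty, then $K_x=\Psi_x=0$, $F_x=G_0$, $\Psi_c=K_cF_c$ and $\sigma_c=K_c$. These give (6).

Now let $|x|=m\ge1$, and put $\Lambda_x(s)=E[e^{-sS_x};Y_x<0]$ for $s$ near 0. Tilting the new exponential variable gives

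$$
(1+cs)\Lambda_{x+c}(s)=E\Big[e^{-sS_x};\ Y_x+\frac{c-1}{1+cs}E<0\Big].
$$

Integrating out $E$, the right side becomes

$$
\Lambda_x(s)\pm E\Big[\exp\Big\{-sS_x-\frac{1+cs}{1-c}Y_x\Big\};\ \pm Y_x>0\Big],
$$

with the upper signs if $c<1$ and the lower signs if $c>1$. Write $S_x=M\Gamma_m$ and $Y_x=(M-1)\Gamma_m$, where $M=M_x$. We have the factorization

$$
1+sM+\frac{(1+cs)(M-1)}{1-c}=(1+s)\,\frac{M-c}{1-c}.
$$

So, on integrating out $\Gamma_m$, the last expectation is a constant times $(1+s)^{-m}$. Setting $s=0$ identifies the constant, and we obtain

$$
(1+cs)\Lambda_{x+c}(s)=\Lambda_x(s)+(K_{x+c}-K_x)(1+s)^{-m}.
$$

By the uniqueness of Laplace transforms and (4),

$$
\Psi_{x+c}+c\Psi'_{x+c}=\Psi_x+(K_{x+c}-K_x)G_m,\qquad F_{x+c}+cF'_{x+c}=F_x. \tag{8}
$$

Since $\Psi'=\sigma F'$, this gives (6). Differentiating (6) gives (7).

(ii) By (5), $\sigma_x(w)$ is the probability of $M_x<1$ after tilting by $m^{-|x|}e^{-w/m}1\{m>0\}$. The tilted distribution increases with $w$ in the likelihood ratio order.

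(iii) If all entries of $x+a$ are equal, then $\sigma_{x+a}=1$. If all entries of $x+b$ are equal, then $\sigma_{x+b}=0$. Otherwise both weighted means have densities, and by (5) it suffices to show $M_{x+a}\le_{lr}M_{x+b}$.

Let $y=x+a+b$ and $N=|y|\ge3$. The variable $M_y$ is a linear function of a uniform point of an $(N-1)$-dimensional simplex. Brunn's theorem [12] states that the volumes of parallel hyperplane sections of a $d$-dimensional convex body, raised to the power $1/(d-1)$, form a concave function on their support. So $M_y$ has density $\psi^{N-2}$, with $\psi$ concave and positive on $(\min y,\max y)$.

For $m$ in this interval, $\sum_i(y_i-m)E_i=\Gamma_N(M_y-m)$ has density $\psi(m)^{N-2}/(N-1)$ at zero. Let $y-c$ be the list $y$ with an entry $c$ removed. By (4),

$$
P(M_{y-c}\le m)=P(M_y\le m)+\frac{(c-m)\,\psi(m)^{N-2}}{N-1}.
$$

Hence $M_{y-c}$ has density $\frac{N-2}{N-1}\psi(m)^{N-3}\ell_m(c)$ almost everywhere, where $\ell_m(c)=\psi(m)+(c-m)\psi'(m)$ is the tangent to $\psi$ at $m$. For $m<m'$, the two tangents meet at some $t\in[m,m']$, where $\ell_m(t)>0$. Therefore

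$$
\ell_m(b)\ell_{m'}(a)-\ell_m(a)\ell_{m'}(b)=(b-a)\,\ell_m(t)\,\{\psi'(m)-\psi'(m')\}\ge0 .
$$

This says that $M_{y-b}\le_{lr}M_{y-a}$, as required. ∎

### A.3 One Positive and One Negative Weight

Fix $\rho\ge0$. For integers $i,j\ge0$ and real $\beta\ne0$, put

$$
Q(i,j,\beta)=P(\Gamma_i\le\beta+\rho\Gamma_j').
$$

A *path* is a finite succession of moves of the following three kinds.

- (M1) $\beta$ increases through an interval not containing 0, with $i$ and $j$ fixed.
- (M2) $(i,j,\beta)\to(i,j+1,\beta)$.
- (M3) $(i+1,j,\beta)\to(i,j,\beta)$.

No move decreases $Q$. The *measure of the path* is $dQ$ along the moves (M1). For each move (M2) or (M3), it puts the increase $\Delta Q$ on the point written above as $(i,j,\beta)$.

**Lemma 3:** *Suppose that the weights take two values $a<0<b$, and that $\theta\ne0$. Let $D_+$ and $D_-$ be the numbers of failures with weights $b$ and $a$. Then the distribution of $(D_+,D_-,\theta W/b)$ is a mixture of path measures with $\rho=|a|/b$. If all weights equal $b$, the same holds with $D_-=0$ and $\rho=0$.*

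**Proof:** We may take $\lambda=1$. The causes are independent of $(J,W)$, so by Lemma 1 we may assume that $(J,W)$ has a staircase distribution. If all weights equal $b$, the staircase is itself the required path.

Suppose next that there are two weights and $\theta>0$. Rescale the weights so that $\theta=1$. Then $b>1$, and $b$ has probability $p=(1-a)/(b-a)$. Identify $(i,j)$ with the list of $i$ entries $b$ and $j$ entries $a$. Then $F_{i,j}(w)=Q(i,j,w/b)$. Moreover $K_{i,j}=P\{\mathrm{Bin}(i+j-1,p)\ge i\}$ for $i+j\geq1$. So for $x=(i,j)$,

$$
P\{(D_+,D_-)=x\mid J=i+j\}=K_{x+a}-K_{x+b}.
$$

We have $\sigma_{i,0}=0$ and $\sigma_{0,j}=1$. For $i,j\ge1$, condition on $b\Gamma_i+a\Gamma_j'=w$, and write $(\Gamma_i,\Gamma_j')=w\,(p+|a|t,\ 1-p+bt)$. Then $\sigma_{i,j}$ is the probability that $t>0$ under the density proportional to

$$
(p+|a|t)^{i-1}(1-p+bt)^{j-1}e^{-w(b-a)t}
$$

on the set where both brackets are positive. Hence, on the range $i\ge1$, $\sigma_{i,j}$ is non-decreasing in both $i$ and $j$.

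*Construction of the path.* Let $v$ be uniform on $(0,1)$. By Lemma 2(iii), at each point $(m,w)$ of the staircase there is exactly one $x=(i,j)$ with $i+j=m$ and

$$
\sigma_{x+b}(w)<v\le\sigma_{x+a}(w). \tag{9}
$$

We follow this $x$ along the staircase.

When $w$ increases and $\sigma_{x+a}$ falls below $v$, we make the moves $(i,j)\to(i,j+1)\to(i-1,j+1)$. Call this pair of moves an exchange.

When the level drops and the current list is $(i',j')$ with $i'\ge1$, we have $\sigma_{i',j'}\le\sigma_{i'+1,j'}<v$. So the new solution of (9) has $i\le i'-1$. We reach it by the move $(i',j')\to(i'-1,j')$, followed by exchanges.

Once $i=0$, it remains 0 at all later points, because $\sigma_{1,j}$ is non-decreasing in $j$ and non-increasing in $w$. There $F=1$, and we end the path.

*Its average measure.* Fix $x$ with $|x|=m$. On a horizontal part of the staircase at level $m$, the path is at $x$ with probability $\sigma_{x+a}-\sigma_{x+b}$. It enters $x$ from $x+b$ at rate $-\sigma'_{x+b}$, and leaves for $x+a$ at rate $-\sigma'_{x+a}$. The average density of mass at $x$ is thus

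$$
(\sigma_{x+a}-\sigma_{x+b})F_x'-\sigma'_{x+b}(F_x-F_{x+b})-\sigma'_{x+a}(F_{x+a}-F_x).
$$

Subtracting (7) with $c=b$ from (7) with $c=a$ shows that this equals $(K_{x+a}-K_{x+b})G_m'$.

At the drop to level $m$, the move $x+b\to x$ is made when $\sigma_{x+b}<v\le\sigma_{x+a+b}$. The move $x\to x+a$ is made when $\sigma_{x+a}<v\le\sigma_{x+a+b}$. The average mass at $x$ is thus

$$
(\sigma_{x+a+b}-\sigma_{x+b})(F_x-F_{x+b})+(\sigma_{x+a+b}-\sigma_{x+a})(F_{x+a}-F_x),
$$

where the second term vanishes if $i=0$. Compute $\Psi_{x+a+b}-\Psi_x$ from (6) in two ways, through $x+a$ and through $x+b$. Equating the results shows that this mass equals $(K_{x+a}-K_{x+b})(G_m-G_{m+1})$. So the average path measure is the required distribution.

Finally, if $\theta<0$, apply the construction to the weights $-c$. This interchanges the roles of $i$ and $j$, and replaces $Q(i,j,\theta w/b)$ by $1-Q(i,j,\theta w/b)$. Traversed backwards, the resulting paths consist of moves (M1)–(M3) and carry the same measures. ∎

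### A.4 Chains of Lists

Let $X_1,X_2,\dots$ be independent and identically distributed with mean 1. Suppose that they take finitely many values, none equal to 0 or 1. All entries below are taken from these values.

A *chain of order $i$* is a sequence of lists $y_0,x_1,y_1,\dots,x_q,y_q$ with $|x_r|=i$ and

$$
y_{r-1}=x_r+b_r,\qquad y_r=x_r+a_r,\qquad a_r<1<b_r .
$$

We also require that all entries of $y_0$ exceed 1 and that all entries of $y_q$ are below 1. The chain gives $x_r$ the mass $K_{y_r}-K_{y_{r-1}}$. These masses are non-negative and sum to 1. Note that $x_{r+1}$ is obtained from $x_r$ by lowering one entry.

**Lemma 4:** *There are random chains $\mathcal C_0,\mathcal C_1,\dots$, with $\mathcal C_i$ of order $i$, which have the following properties.*

*(i) The average mass distribution of $\mathcal C_i$ is the distribution of the list $(X_1,\dots,X_i)$.*

*(ii) Each $y_r$ of $\mathcal C_i$ has a successor $y_r+\xi_r$ in $\mathcal C_{i+1}$, and $E[K_{y_r+\xi_r}\mid\mathcal C_i]=K_{y_r}$.*

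*(iii) The lists of size $i+1$ in $\mathcal C_{i+1}$ have the form $x_s+c$, with $s\le r$ before this successor and $s>r$ after it.*

**Proof:** Take $\mathcal C_0=(\{b\},\emptyset,\{a\})$ for any values $a<1<b$.

The distribution of $X_1$ is a mixture of distributions with mean 1 on two points $a<1<b$. The mixing weights are $(b-a)P(X_1=a)P(X_1=b)/E(X_1-1)^+$. Given $\mathcal C_i$, draw such a pair independently, and let $p=(1-a)/(b-a)$ be the probability of $b$.

Write $f_y$ for the density of $Y_y$ at zero. By (4),

$$
K_{x+c}-K_{x+c'}=(c'-c)f_{x+c+c'},\qquad K_{y+a}-K_y=(1-a)f_{y+a}. \tag{10}
$$

Define

$$
H(y)=\frac{K_{y+a}-K_y}{K_{y+a}-K_{y+b}}=p\,\frac{f_{y+a}}{f_{y+a+b}},\qquad H_r=H(y_r).
$$

Then $H_0=1$ and $H_q=0$. Furthermore,

$$
K_{y+a}-K_y=E[e^{-Y_y/(1-a)};Y_y>0],\qquad K_y-K_{y+b}=E[e^{Y_y/(b-1)};Y_y<0].
$$

So $H(y)$ is the probability of $Y_y>0$ after tilting by a fixed function. Since $Y_{x_r}$ is zero or has a log-concave density, $Y_{y_r}\le_{lr}Y_{y_{r-1}}$. Hence $H_r$ is non-increasing, and we can draw $\tau\in\{1,\dots,q\}$ with $P(\tau>r)=H_r$. Let $\mathcal C_{i+1}$ be

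$$
y_0+b,\ x_1+b,\ \dots,\ x_\tau+b,\quad x_\tau+a+b,\quad x_\tau+a,\ y_\tau+a,\ \dots,\ y_q+a .
$$

This is a chain. Properties (ii) and (iii) hold with $\xi_r=b$ if $r<\tau$, and $\xi_r=a$ otherwise.

The average mass of $x_r+b$ is

$$
H_r\,(K_{y_r+b}-K_{x_r+a+b})-H_{r-1}\,(K_{y_{r-1}+b}-K_{x_r+a+b}).
$$

For $y=x_r+c$, (10) gives

$$
H(y)(K_{y+b}-K_{x_r+a+b})=p\,(a-c)f_{y+a}=p\,(K_y-K_{x_r+a}).
$$

So this average mass is $p(K_{y_r}-K_{y_{r-1}})$. By the definition of $H$, the lists $x_r+b$ and $x_r+a$ together have average mass $K_{y_r}-K_{y_{r-1}}$. Thus the mass of $x_r$ is split in the proportions $p$ and $1-p$, and (i) follows by induction. ∎

### A.5 The Inequality along a Path

Let the $X_i$ be as in A.4, with values at most $c^*$. For a point $z=(i,j,\beta)$, put $B_z=\beta+\rho\Gamma_j'$. Call a list $x$ of size $i$

- *high* at $z$ if $P(S_x-\rho E\le B_z)\le\alpha$;
- *low* at $z$ if $P(S_x+c^*E\ge B_z)\le\alpha$.

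Let $\varphi_H(z)$ and $\varphi_L(z)$ be the probabilities that $(X_1,\dots,X_i)$ is high and low at $z$, respectively.

**Lemma 5:** *If the $X_i$ are positive, then $\int\varphi_H\,d\nu\le\alpha$ and $\int\varphi_L\,d\nu\le\alpha$ for every path measure $\nu$. The same holds if only $X_i\ge-\rho$, provided that the path is a single move (M1) with $j=0$ and $\beta>0$.*

**Proof:** Steps 1 and 2 concern positive entries, and are not needed for the last sentence of the lemma.

*Step 1: random thresholds.* Replace $w$ by $B_z$ in $F_x,\Psi_x,G_m$ and take expectations. We keep the same symbols, so that now $G_i=Q(z)$. A prime means $\partial/\partial\beta$, and $\sigma_x=\Psi_x'/F_x'$. If $B_z$ is a negative constant, define $\sigma_x$ as the limit of the original $\sigma_x(w)$ as $w\downarrow0$.

The identities (8) are linear, so (6) and (7) remain true. Lemma 2(iii) remains true, because only the tilting function in (5) has changed.

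The new $\sigma_x$ is the mean of the original $\sigma_x(B_z)$, with the distribution of $B_z$ tilted by the original $F_x'$. Now $B_z$ increases in the likelihood ratio order with $\beta$ and with $j$. By Lemma 2(ii), $\sigma_x$ is therefore non-increasing in $\beta$ and in $j$.

*Step 2: the mean of $\sigma$ at a successor.* For $c>0$, the last term of (7) is a product of two non-positive factors. Hence

$$
(\sigma_{y+c}-\sigma_y)F_y'\ge(K_{y+c}-K_y)G'_{|y|}.
$$

Together with Lemma 4(ii), this gives

$$
E[\sigma_{y_r+\xi_r}\mid\mathcal C_i]\ge\sigma_{y_r}. \tag{11}
$$

Here $F'_y>0$ unless $B_z$ is a negative constant. In that case (11) follows by letting $w\downarrow0$.

*Step 3: the effect of a move.* For a constant $u$, put

$$
\Theta(y)=\Psi_y-K_yG_{|y|-1}+\sigma_y(u-F_y).
$$

By (6),

$$
\Theta(x+c)=\Psi_x-K_xG_{|x|}+\sigma_{x+c}(u-F_x). \tag{12}
$$

At the point $z=(i,j,\beta)$ we use the chain $\mathcal C_i$. Let $d_r=\sigma_{y_r}-\sigma_{y_{r-1}}$. These numbers are non-negative by Lemma 2(iii), and they sum to 1. Since $\Theta(y_0)=0$, formula (12) and the definition of $\Theta$ give

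$$
\Theta(y_s)=\sum_{r\le s}(u-F_{x_r})\,d_r,\qquad \Theta(y_q)=u-Q(z). \tag{13}
$$

Consider a move which puts mass $\Delta Q$ on $z$, and let $y=y_s$ belong to $\mathcal C_i$. We claim that

$$
\Theta_{\rm before}-\Theta_{\rm after}=K_y\,\Delta Q+(u-F_y)(\sigma_{\rm before}-\sigma_{\rm after}), \tag{14}
$$

with $F_y$ evaluated at $z$. Here $\Theta$ and $\sigma$ are evaluated at $y$, except that before a move (M3) they are evaluated at its successor $y+\xi_s$.

For (M1), (14) is meant infinitesimally, and follows from $\Psi_y'=\sigma_yF_y'$.

For (M2), mark the values after the move by a tilde. By (4), $\tilde\Psi_y-\Psi_y=\rho\tilde\Psi_y'$ and $\tilde F_y-F_y=\rho\tilde F_y'$. So $\tilde\Psi_y-\Psi_y=\tilde\sigma_y(\tilde F_y-F_y)$, which gives (14).

For (M3), subtract the definition of $\Theta(y)$ from (12) with $x=y$.

The factor $\sigma_{\rm before}-\sigma_{\rm after}$ is non-negative for (M1) and (M2). For (M3), it has non-negative conditional mean given $\mathcal C_i$, by (11).

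*Step 4: high lists.* At each point of the path define

$$
V=\sum_{r:\ x_r\text{ high}}(\alpha-F_{x_r})\,d_r .
$$

Every term is non-negative, and $0\le V\le\alpha$.

At the point $z$ which carries the mass of a move, the high lists of $\mathcal C_i$ are $x_1,\dots,x_s$ for some $s\ge0$. Their total mass is $K_{y_s}$, which has mean $\varphi_H(z)$ by Lemma 4(i).

Apply (14) with $u=\alpha$ and $y=y_s$. If $s\ge1$, then $y_s=x_s+a_s$ with $a_s\ge-\rho$, so $F_{y_s}\le\alpha$. If $s=0$, both values of $\sigma$ are zero. In either case the last term of (14) has non-negative mean.

We now compare $\Theta$ with $V$, using (13).

- For (M2), $\Theta_{\rm before}=V_{\rm before}$. After the move, the lists $x_1,\dots,x_s$ still have $F\le\alpha$, because of the term $\rho E$ in the definition of a high list. They include all the lists which are then high. So $\Theta_{\rm after}\ge V_{\rm after}$.
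- For (M3), $\Theta_{\rm after}=V_{\rm after}$. Adjoining a positive entry keeps a list high. So $\Theta_{\rm before}\le V_{\rm before}$, by Lemma 4(iii).
- For (M1), cut the interval at the finitely many points where $s$ changes. Between these points $\Theta=V$. At these points $V$ can only lose non-negative terms.

It follows that, over every move, $E(V)$ decreases by at least the integral of $\varphi_H$ against the mass of that move. Summing along the path gives $\int\varphi_H\,d\nu\le\alpha$.

*Step 5: low lists.* Now take $u=1-\alpha$ and

$$
V=\sum_{r:\ x_r\text{ low}}(F_{x_r}-u)\,d_r .
$$

If $x$ is low, then $F_x\ge u$, and $F_{x+c}\ge u$ for every $c\le c^*$. So again every term is non-negative, and $0\le V\le\alpha$.

At the point $z$ which carries the mass of a move, the low lists are $x_{s+1},\dots,x_q$ for some $s\le q$. Their total mass is $1-K_{y_s}$, which has mean $\varphi_L(z)$.

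Put $\bar\Theta=\Theta-u+Q$. By (13), $\bar\Theta(y_s)=\sum_{r>s}(F_{x_r}-u)d_r$. By (14),

$$
\bar\Theta_{\rm after}-\bar\Theta_{\rm before}=(1-K_{y_s})\,\Delta Q+(F_{y_s}-u)(\sigma_{\rm before}-\sigma_{\rm after}).
$$

If $s<q$, then $y_s=x_{s+1}+b_{s+1}$, so $F_{y_s}\ge u$. If $s=q$, both values of $\sigma$ are 1. So the last term has non-negative mean.

- For (M2), $\bar\Theta_{\rm before}=V_{\rm before}$. Low lists stay low, so $\bar\Theta_{\rm after}\le V_{\rm after}$.
- For (M3), $\bar\Theta_{\rm after}=V_{\rm after}$. By Lemma 4(iii), $\bar\Theta_{\rm before}$ is a sum over the lists $x_r+c$ of $\mathcal C_{i+1}$ with $r>s$, and all of these have $F\ge u$. They include every low list of $\mathcal C_{i+1}$, because $x$ is low whenever $x+c$ is low. So $\bar\Theta_{\rm before}\ge V_{\rm before}$.
- For (M1), $\bar\Theta=V$ between the points where $s$ changes. At these points $V$ can only gain non-negative terms.

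Thus, over every move, $E(V)$ increases by at least the integral of $\varphi_L$ against the mass of that move. Hence $\int\varphi_L\,d\nu\le\alpha$. ∎

### A.6 Proof of Theorem 1

In this subsection $X_1,\dots,X_J$ are again the weights of the observed failures. The two non-coverage events are

$$
P^*\Big(\sum_{i\le J}X_iE_i+c_-E\le\theta W\Big)<\alpha\qquad\text{and}\qquad P^*\Big(\sum_{i\le J}X_iE_i+c_+E\ge\theta W\Big)<\alpha, \tag{15}
$$

where $P^*$ denotes probability given the data.

For fixed $\boldsymbol\lambda$, both conditional probabilities are upper semicontinuous in $c$, and the distribution of the data does not depend on $c$. By Fatou's lemma, it suffices to prove (3) along a sequence of weight vectors tending to $c$. Before perturbing, we may split any cause into two causes of the same weight by independent coin tosses. Replacing $c$ by $-c$ interchanges the two events, and also interchanges (a) and (b).

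*Case (a).* If all weights are negative, they are equal, and we change their sign. After splitting a cause if necessary, at least two weights are non-negative. Perturb the non-negative weights so that they are all positive, $\theta\ne0$, and none of them equals their mean

$$
b=\sum_{l:\,c_l>0}c_l\lambda_l\Big/\sum_{l:\,c_l>0}\lambda_l .
$$

Replacing each positive weight by $b$ leaves $\theta$ unchanged. So, by Lemma 3, the distribution of $z=(D_+,D_-,\theta W/b)$ is a mixture of path measures with $\rho=|c_-|/b$. Here $D_+$ and $D_-$ count the failures with positive and negative weights.

Given $z$, the observed positive weights divided by $b$ are independent and identically distributed with mean 1. They are at most $c^*=c_+/b$. The first event in (15) implies that their list is high at $z$, and the second implies that it is low at $z$. Lemma 5 now gives (3).

*Case (c).* Perturb the weights so that $\theta\ne0$ and no weight equals 0 or $\mu=\theta/\lambda$. Change their sign if necessary, so that $\theta>0$. The observed weights divided by $\mu$ have mean 1 and are independent of $\lambda W$, which has distribution $G_R$. Thus the distribution of $(R,0,\lambda W)$ is the measure of a single move (M1). The last sentence of Lemma 5, with $\rho=|c_-|/\mu$ and $c^*=c_+/\mu$, gives (3). ∎
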